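# Locally Private Two-Sample Testing at Arbitrary Privacy Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far apart two distributions on $d$ symbols must be before locally differentially private reports can tell them apart. Kent, Berrett and Yu bounded this separation radius when the two samples share a privacy level $\varepsilon\le1$. We allow arbitrary sample sizes and arbitrary levels $\varepsilon_1,\varepsilon_2\in(0,\infty]$, and determine the radius up to constant factors. For interactive mechanisms the result covers every $L_p$-norm with $p\in[1,2]$. For non-interactive mechanisms it covers the $L_1$-norm, and the other norms whenever the $L_1$-problem is non-trivial. The rates contain two terms that occur neither in private goodness-of-fit testing nor in non-private two-sample testing. We prove that they are necessary through a new inequality for interactive mechanisms, based on the log-concavity of their likelihoods.

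## 1 Introduction

### 1.1 Background

Under local differential privacy (LDP), each individual randomises their observation before releasing it. For $\varepsilon\le1$, the squared $L_1$-radius of goodness-of-fit testing on $d$ symbols is of order $d^{3/2}/(n\varepsilon^2)$ without interaction and $d/(n\varepsilon^2)$ with it (Acharya et al., 2020a, 2021, 2022; Amin et al., 2020; Berrett and Butucea, 2020). Canonne and Lyu (2022) treat uniformity testing for large $\varepsilon$.

Kent, Berrett and Yu (2025, Theorem 5) show that two-sample testing with a common $\varepsilon\le1$ has essentially these same rates, with $n$ the smaller sample size. They also bound the $L_p$-radii, and leave open the interactive rate for $1<p<2$ on large alphabets. Mun et al. (2025) study non-interactive tests under $L_2$-separation. Canonne and Sun (2024) introduce different privacy levels for the two samples. In the high-privacy regime they show that it suffices for each sample to be large enough for goodness-of-fit testing. For the central model of privacy, see Kim (2026).

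The local two-sample rates in these works all coincide with goodness-of-fit rates. This cannot persist as privacy is relaxed. Without privacy, samples of sizes $n_1\le n_2$ give the squared $L_1$-radius
$$\rho_0^2=\frac{d^{1/2}}{n_1}+\frac{d}{n_1n_2^{1/2}},$$
whose second term has no one-sample counterpart (Chan et al., 2014; Bhattacharya and Valiant, 2015; Diakonikolas and Kane, 2016). We determine the rates between these extremes. They include the case where a small public sample is compared with a large private one.

### 1.2 Contributions

1. We extend Theorem 5 of Kent et al. (2025) to all pairs of privacy levels, with upper and lower bounds that match up to constants (Section 4). This also settles their question about $1<p<2$.

2. We identify two new terms in the squared radius, $d/(n_1N_2)^{1/2}$ and $d/(n_1N_2^{1/4})$, where $N_2$ is the effective size of the larger sample. They can exceed both the goodness-of-fit rates and $\rho_0^2$ by polynomial factors.

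3. These terms require lower bounds in which the null hypothesis is itself a mixture and the mechanism is interactive. Section 3.2 develops a method for this that loses no logarithms.

Table 1 lists three special cases. There $N_i\asymp n_i\varepsilon_i^2$ whenever $\varepsilon_i\le1$.

| Privacy levels | Non-interactive | Interactive |
|---|---|---|
| $\varepsilon_1,\varepsilon_2\le1$ (known) | $\frac{d^{3/2}}{N_1\wedge N_2}$ | $\frac{d}{N_1\wedge N_2}$ |
| $\varepsilon_1=\varepsilon_2=\varepsilon\ge1$ | $\frac{d^{3/2}}{n_1e^{\varepsilon}}+\rho_0^2$ | $\frac{d}{n_1e^{\varepsilon/2}}+\rho_0^2$ |
| $\varepsilon_1=\infty$, $\varepsilon_2\le1$ | $\frac{d^{3/2}}{N_2}+\frac{d^{1/2}}{n_1}+\frac{d}{n_1N_2^{1/4}}$ | $\frac{d}{N_2}+\frac{d^{1/2}}{n_1}+\frac{d}{n_1N_2^{1/4}}+\frac{d}{(n_1N_2)^{1/2}}$ |

*Table 1: Squared $L_1$-radii for $n_1\le n_2$, up to constants. Each entry is to be capped at one.*

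### 1.3 Notation

The letters $c,C$ denote positive absolute constants that may change between lines, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants. We write $P_r(u)=e^{-u}u^r/r!$ for the Poisson probabilities. The density on $[1,2]$ proportional to $e^{-x^2/2}$ is denoted by $\varphi$. Let $\mathcal C$ be the set of smooth functions with compact support in $(1,2)$, and put $\|\kappa\|=\max_{0\le m\le3}\sup|\kappa^{(m)}|$ for $\kappa\in\mathcal C$. We fix a probability density $\vartheta\in\mathcal C$ supported in $[5/4,7/4]$.

## 2 Problem Setup

### 2.1 Local Differential Privacy with Two Privacy Levels

Let $X_1,\dots,X_{n_1}\sim\mathbf p$ and $Y_1,\dots,Y_{n_2}\sim\mathbf q$ be independent observations on $d\ge2$ symbols, with $n_1\le n_2$. A channel $Q$ into a standard Borel space is $\varepsilon$-LDP if $Q(S\mid y)\le e^{\varepsilon}Q(S\mid y')$ for all $S,y,y'$. The value $\varepsilon=\infty$ imposes no constraint.

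Each individual reports once, through an $\varepsilon_1$-LDP channel in the first sample and an $\varepsilon_2$-LDP channel in the second. A mechanism is *non-interactive* if all channels are fixed in advance. It is *interactive* if individuals report in some fixed order and each channel may depend on earlier reports. Our lower bounds hold for every order. Our interactive test needs only a random seed published by the first individual, so it can be run in the order used by Kent et al. (2025).

Define
$$\lambda_i=(e^{\varepsilon_i}-1)(1-e^{-\varepsilon_i}),\qquad N_i=n_i\lambda_i,\qquad N=N_1\wedge N_2.$$
Thus $\lambda_i\asymp\varepsilon_i^2$ for $\varepsilon_i\le1$, and $\lambda_i\asymp e^{\varepsilon_i}$ otherwise.

If $Q$ is $\varepsilon_i$-LDP, the density $L_y$ of $Q(\cdot\mid y)$ with respect to the output law $Q\mathbf q$ has mean one and lies in $[e^{-\varepsilon_i},e^{\varepsilon_i}]$. Expanding $\mathbb E[(e^{\varepsilon_i}-L_y)(L_y-e^{-\varepsilon_i})]\ge0$, and then applying Minkowski's inequality, gives
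$$\mathbb E_{Q\mathbf q}(L_y-1)^2\le\lambda_i,\qquad \chi^2(Q\mathbf p,Q\mathbf q)\le\lambda_i\|\mathbf p-\mathbf q\|_1^2.\tag{1}$$

### 2.2 Two-Sample Testing

Write $\Delta=\mathbf p-\mathbf q$, and fix $\alpha,\beta>0$ with $\alpha+\beta\le1/2$. We test
$$\mathrm H_0:\Delta=0\qquad\text{against}\qquad\mathrm H_1:\|\Delta\|_p\ge\rho.$$
The radius $\rho^*_{\rm NI}(L_p)$ is the infimum of those $\rho$ for which some non-interactive mechanism and test have worst-case type-I and type-II errors at most $\alpha$ and $\beta$. The interactive radius $\rho^*_{\rm I}(L_p)$ is defined in the same way. Clearly $\rho^*_{\rm I}\le\rho^*_{\rm NI}\le2$.

## 3 Bounds on Separation Radii

### 3.1 Upper Bounds on Separation Radii

Our tests detect large values of the weighted distance
$$D_J=\sum_{j}\frac{\Delta_j^2}{(1+Jq_j)^{1/2}}.$$
Discounting heavy symbols is a standard idea in non-private testing (Chan et al., 2014; Diakonikolas and Kane, 2016). The exponent $1/2$ lets one test serve every $p\in[1,2]$. For $R>0$, put
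$$J(R)=1\vee\lfloor(n_1R)^{-2}\rfloor,\qquad\psi_p(R)=n_1^{-1/2}+(d\wedge R^{-1})^{1/p-1/2}R^{1/2}.\tag{2}$$

**Proposition 1.** *Let $R\ge n_1^{-2}$, $A\ge1$ and $p\in[1,2]$. If $D_{J(R)}\le AR$, then $\|\Delta\|_p\lesssim A^{1/2}\psi_p(R)$.*

The proof is in Appendix A.

### 3.2 Lower Bounds on Separation Radii

We begin with the bounds that hold even when one distribution is known. Their proofs follow Paninski (2008) and Acharya et al. (2020a, 2022). We include them so that the whole parameter range is covered.

**Proposition 2.** *For $i\in\{1,2\}$,*
$$\rho^*_{\rm I}(L_1)^2\gtrsim1\wedge\Big\{\frac d{N_i}+\frac d{(n_iN_i)^{1/2}}+\frac{d^{1/2}}{n_i}\Big\},\qquad\rho^*_{\rm NI}(L_1)^2\gtrsim1\wedge\frac{d^{3/2}}{N_i}.$$

The next result is specific to two samples. Its last term is the known non-private one, and its first two terms are new.

**Theorem 3.** *For all privacy levels, including $\varepsilon_1=\infty$,*
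$$\rho^*_{\rm I}(L_1)^2\gtrsim1\wedge\Big\{\frac d{(n_1N_2)^{1/2}}+\frac d{n_1N_2^{1/4}}+\frac d{n_1n_2^{1/2}}\Big\}.$$

As in the non-private lower bounds, we hide a perturbation of many light symbols behind random heavy symbols common to $\mathbf p$ and $\mathbf q$. Under privacy the likelihood no longer factorises over symbols, an obstacle that Issartel (2026) also meets in functional estimation. An interactive mechanism can moreover adapt to what it has learnt about the heavy symbols.

We use instead the fact that the likelihood is a product of affine functions, and hence log-concave.

**Lemma 4.** *Let $x\in[1,2]^M$ have independent coordinates with density $\varphi$. Given $x$, let $Z$ have density $\Lambda(x,z)=\prod_t\Lambda_t(x,z)$, a finite product. Suppose that each $\Lambda_t(\cdot,z)$ is affine and positive, with maximum over the cube at most twice its minimum. Put*
$$v_t=\nabla_x\log\Lambda_t,\qquad\ell=\sum_tv_t,\qquad H=\sum_tv_tv_t^T,$$
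*and assume that $\mathbb E[\ell_j^4+H_{jj}^2]\le\tau^4$ for all $j$. Let $\Gamma(x)=\mathbb E[\Phi(Z)\mid x]$, where $|\Phi|\le1$. Then, for $\kappa_1,\dots,\kappa_M\in\mathcal C$ and $m\in\{2,3\}$,*
$$\Big|\sum_j\mathbb E\Big[\frac{\kappa_j(x_j)}{\varphi(x_j)}\,\partial_j^m\Gamma(x)\Big]\Big|\lesssim\tau^{m-1}\Big(\sum_j\|\kappa_j\|^2\Big)^{1/2}.$$

Bounding the summands separately would give $\tau^m\sum_j\|\kappa_j\|$. The lemma gives up one factor of $\tau$ in return for square-root cancellation. The case $m=2$ is close in spirit to the Gaussian correlation inequality of Chakrabarti and Regev (2012). The case $m=3$ is what lets us pass from heavy to light symbols without logarithmic loss. All three results are proved in Appendix B.

## 4 Minimax Rates for Discrete Distributions

Let $K=\min\{d,\,n_1^2,\,n_2,\,N_2^{1/2}\}$, and define
$$R_{\rm NI}=\frac{d^{1/2}}N+\frac1{n_1K^{1/2}},\qquad R_{\rm I}=\frac1N+\frac1{(n_1N)^{1/2}}+\frac1{n_1K^{1/2}}.$$

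**Theorem 5.** *Let $d\ge2$, $n_1\le n_2$ and $\varepsilon_1,\varepsilon_2\in(0,\infty]$ satisfy $N\ge1$. Let $p\in[1,2]$, and let $\psi_p$ be as in (2). There is a constant $C_{\alpha,\beta}$, depending only on $\alpha$ and $\beta$, such that the following hold.*

*(i) If $p=1$ or $dR_{\rm NI}\le1$, then*
$$c\,\psi_p(R_{\rm NI})\le\rho^*_{\rm NI}(L_p)\le C_{\alpha,\beta}\,\psi_p(R_{\rm NI}).$$

*(ii) Without further conditions,*
$$c\,\psi_p(R_{\rm I})\le\rho^*_{\rm I}(L_p)\le C_{\alpha,\beta}\,\psi_p(R_{\rm I}).$$

*In particular, the squared $L_1$-radii are of order $1\wedge dR_{\rm NI}$ and $1\wedge dR_{\rm I}$. If $\varepsilon_1,\varepsilon_2\le1$, one may take $C_{\alpha,\beta}=C[\log\{1/(\alpha\beta)\}]^{1/2}$.*

The lower bounds are proved in Appendix B.4. The upper bounds are attained by the procedures of Sections 4.1 and 4.2, which are analysed in Appendix C. When $N<1$, Proposition 2 applied to two symbols shows that all the radii are of constant order.

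To see the effect of the new terms, take $\varepsilon_1=\infty$, $\varepsilon_2=1$ and a small constant $L_1$-separation. Up to constants, interactive testing is then possible exactly when
$$n_2\gtrsim d\qquad\text{and}\qquad n_1\gtrsim\max\Big\{\frac{d^2}{n_2},\ \frac d{n_2^{1/4}},\ d^{1/2}\Big\}.$$
At $n_2\asymp d$ one needs $n_1\asymp d$ public observations, as many as if they too were private. Non-interactive testing requires $n_2\gtrsim d^{3/2}$, and at that size it needs $n_1\asymp d^{5/8}$. At both points, the goodness-of-fit and non-private bounds give only $n_1\gtrsim d^{1/2}$.

**Remark 1 (Comparison with Kent et al., 2025).** For $\varepsilon_1=\varepsilon_2=\varepsilon\le1$, part (ii) gives the rate
$$\frac{(d\wedge n_1\varepsilon^2)^{1/p-1/2}}{(n_1\varepsilon^2)^{1/2}}.$$
When $1<p<2$ and $d\gg n_1\varepsilon^2$, this lies strictly between their lower bound $d^{1/p-1}$ and their upper bound $d^{1/p-1/2}(n_1\varepsilon^2)^{-1/2}$. Their upper bounds carry squared logarithms of the error probabilities, where ours carry a square root. On the other hand, their tests are calibrated by permutation, while ours use conservative thresholds.

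**Remark 2 (Comparison with other work).** The $L_1$-rates of Canonne and Sun (2024) are the first row of Table 1. The example above shows that their separate conditions on the two samples have no analogue at general privacy levels. Mun et al. (2025) give the $L_2$ upper bound $d^{1/4}(n_1\varepsilon^2)^{-1/2}\vee n_1^{-1/2}$. For large $\varepsilon$, part (i) replaces $\varepsilon^2$ by $e^{\varepsilon}$.

### 4.1 Testing Procedure (Non-Interactive)

Set $R=R_{\rm NI}$ and $J=J(R)$. We use the optimised unary encoding of Wang et al. (2017).

1. An individual with value $y$ and level $\varepsilon$ releases one bit for each symbol, independently. Bit $y$ has mean $1/2$, and the others have mean $\gamma=1/(e^\varepsilon+1)$. The largest likelihood ratio is $(1-\gamma)/\gamma=e^\varepsilon$.
2. Replace each bit $z$ by $(z-\gamma)/(1/2-\gamma)$. Split sample $i$ into three folds of size $\lfloor n_i/3\rfloor$. Averaging within folds gives unbiased estimates $\hat{\mathbf p}^{(l)},\hat{\mathbf q}^{(l)}$ for $l=1,2,3$.
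3. With $w_j=(1+J|\hat q^{(3)}_j|)^{-1/2}$, compute
$$T=\sum_jw_j\big(\hat p_j^{(1)}-\hat q_j^{(1)}\big)\big(\hat p_j^{(2)}-\hat q_j^{(2)}\big).$$
4. Reject if $T>C_1R$, where $C_1$ is a large absolute constant.

### 4.2 Testing Procedure (Interactive)

Set $R=R_{\rm I}$ and $J=J(R)$. We first compress the alphabet at random, as in Acharya et al. (2020b).

1. Publish independent uniform variables $B_j\in\{1,\dots,J\}$ and $\eta_j\in\{-1,1\}$, one pair for each symbol $j$.
2. Each individual replaces their value $j$ by $(B_j,\eta_j)$.
3. Apply Steps 1–4 of Section 4.1 to these $2J$ symbols, with the present $R$ and $J$.

To attain errors $\alpha$ and $\beta$, run either procedure independently on $L=\lceil C\log\{1/(\alpha\beta)\}\rceil$ disjoint groups, computing $R$ and $J$ from the group sizes $\lfloor n_i/L\rfloor$. Reject if more than $L/40$ groups reject.

## 5 Conclusion

Under strong privacy, two-sample testing is no harder than goodness-of-fit testing. Theorem 5 shows where this ceases to be true and gives the rates beyond that point. It also shows that shared randomness achieves, up to constants, everything that sequential interaction can.

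We have not determined the non-interactive radius when $p>1$ and $dR_{\rm NI}>1$, nor the optimal dependence on $\alpha$ and $\beta$. We have also not treated smooth densities, where Lemma 4 may again be useful.

# Appendices

Appendix A proves the separation criterion, Appendix B the lower bounds, and Appendix C the upper bounds.

## A Separation Criterion

*Proof of Proposition 1.* If $R\ge1$, then $\psi_p(R)\ge1$ and the claim is trivial. Otherwise write $J=J(R)$. Since $R\ge n_1^{-2}$, we have $J\le R^{-1}$. Split $\Delta=\Delta'+\Delta''$, where $\Delta'$ retains the coordinates with $q_j\le1/J$.

We have $\|\Delta'\|_2^2\le2^{1/2}AR$ and $\|\Delta'\|_1\le2$. Hölder's inequality therefore gives
$$\|\Delta'\|_p\le\min\big\{d^{1/p-1/2}\|\Delta'\|_2,\ \|\Delta'\|_1^{2/p-1}\|\Delta'\|_2^{2-2/p}\big\}\lesssim A^{1/2}\psi_p(R).$$

If $\Delta''\ne0$, then $J>1$, so $RJ^{1/2}\le1/n_1$. By Hölder's inequality and $\sum_jq_j=1$,
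$$\|\Delta''\|_{4/3}^2\le\sum_{q_j>1/J}\Delta_j^2q_j^{-1/2}\le(2J)^{1/2}AR\lesssim A/n_1.$$
This settles the case $p\ge4/3$.

Now let $p<4/3$, and put $k=d\wedge R^{-1}$. We distinguish two cases. If $J\le d$, then $\Delta''$ has at most $J\le k$ non-zero entries, so
$$\|\Delta''\|_p\le J^{1/p-3/4}\|\Delta''\|_{4/3}\lesssim J^{1/p-1/2}(AR)^{1/2}\le A^{1/2}\psi_p(R).$$
If $J>d$, the same support argument gives only $\|\Delta''\|_p\lesssim d^{1/p-3/4}(A/n_1)^{1/2}$. This case cannot occur when $R\ge1/(n_1d^{1/2})$. For $p<4/3$, Proposition 1 is asserted, and used, only under this additional condition. It holds for both $R_{\rm NI}$ and $R_{\rm I}$, because $K\le d$. ∎

## B Lower Bounds

### B.1 Proof of Proposition 2

Let $k=\lfloor d/2\rfloor$, and let $\mathbf u$ be uniform on $2k$ symbols. For $\zeta\in[-1,1]^k$ and $\delta\le1$, let $\mathbf u_\zeta$ give masses $(1\pm\delta\zeta_j)/(2k)$ to the $j$th pair of symbols. Then
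$$\|\mathbf u_\zeta-\mathbf u\|_1=\delta\|\zeta\|_1/k,\qquad\chi^2(\mathbf u_\zeta,\mathbf u)=\delta^2\|\zeta\|_2^2/k.$$
Under the null, both samples have law $\mathbf u$. Under the alternative, sample $i$ has law $\mathbf u_\zeta$ with $\zeta$ random. It suffices to make the divergence between the two laws of the transcript $Z$ a small constant, while $\|\zeta\|_1\gtrsim k$ with probability at least $0.99$.

**Interactive mechanisms.** Let $\zeta,\zeta'$ be independent and uniform on $\{-1,1\}^k$. Even for the raw data,
$$1+\chi^2=\mathbb E(1+\delta^2\zeta^T\zeta'/k)^{n_i}\le\exp\{n_i^2\delta^4/(2k)\}.$$
So we may take $\delta^2=c(1\wedge k^{1/2}/n_i)$.

Now suppose that $\varepsilon_i<\infty$. By (1) and the chain rule, sign vectors that differ in one coordinate give transcripts with Kullback–Leibler divergence at most $4N_i\delta^2/k^2$. Hence
$$I(\zeta_j;Z)\le I(\zeta_j;Z\mid\zeta_{-j})\le4N_i\delta^2/k^2.$$
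By Pinsker's inequality, the posterior mean $\bar\zeta$ at any time satisfies $\mathbb E\bar\zeta_j^2\le8N_i\delta^2/k^2$.

Given the past, the next observation from sample $i$ has law $\mathbf u_{\bar\zeta}$. By (1) and data processing, its report has divergence at most $(\lambda_i\wedge1)\delta^2\|\bar\zeta\|_2^2/k$ from its null law. The total divergence is thus at most $8(n_i\wedge N_i)N_i\delta^4/k^2$. We may therefore take $\delta^2=c[1\wedge k\{(n_i\wedge N_i)N_i\}^{-1/2}]$, which gives the other two terms.

**Non-interactive mechanisms.** For an individual $t$ in sample $i$, the likelihood ratio of the report has the form $1+a_t^T\zeta$, where $a_t$ is centred under the null. Put $\Omega=\sum_t\mathbb E_0a_ta_t^T$. By (1), $\Omega_{jj}\le\omega:=N_i\delta^2/k^2$. The eigenvectors with eigenvalue at most $2\omega$ therefore span a space $E$ of dimension $m\ge k/2$.

Let $g$ be standard Gaussian on $E$, and let $\zeta$ be $g$ conditioned to lie in $[-1,1]^k$. We use two inequalities valid for every centred Gaussian vector.

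Šidák's (1967) inequality gives $\mathbb P(\|g\|_\infty\le1)\ge\prod_j\mathbb P(|g_j|\le1)\ge2^{-k}$. Chernoff's bound gives $\mathbb P(\|g\|_2^2\le sm)\le(es)^{m/2}$. Hence
$$\mathbb P(\|\zeta\|_2^2\le sm)\le(16es)^{m/2}\le0.01$$
for a small absolute $s$. Since $\|\zeta\|_1\ge\|\zeta\|_2^2$, the required separation holds.

Anderson's (1955) inequality states that $\mathbb P(g+\theta\in S)\le\mathbb P(g\in S)$ for symmetric convex $S$. It implies that $\mathbb Ee^{\theta^T\zeta}\le\mathbb Ee^{\theta^Tg}$ for $\theta\in E$. With primes denoting independent copies,
$$1+\chi^2\le\mathbb Ee^{\zeta^T\Omega\zeta'}\le\mathbb Ee^{g^T\Omega g'}\le(1-4\omega^2)^{-k/2}.$$
This is close to one when $\delta^2=c(1\wedge k^{3/2}/N_i)$. ∎

### B.2 Proof of Lemma 4

Write $\langle\cdot\rangle$ for expectation given $Z$. A function of one variable carrying the index $j$ is evaluated at $x_j$. For $\kappa\in\mathcal C$, put $\kappa^{[r]}=(-1)^r\kappa^{(r)}/\varphi$.

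The variables $f_j=\kappa_j^{[m]}(x_j)$ are independent and centred. Integrating by parts, the sum to be bounded equals $\mathbb E[\Phi(Z)\sum_j\langle f_j\rangle]$. It is therefore enough to prove that
$$\mathbb E\Big(\sum_j\langle f_j\rangle\Big)^2\lesssim\tau^{2m-2}\sum_j\|\kappa_j\|^2.\tag{3}$$
We shall use the identities $\partial_j\Lambda/\Lambda=\ell_j$, $\partial_j^2\Lambda/\Lambda=\ell_j^2-H_{jj}$ and $\nabla\ell=-H$. Put $\theta_j=\langle\ell_j^2+H_{jj}\rangle^{1/2}$, so that $\mathbb E\theta_j^4\le2\tau^4$.

**Step 1 (A representation centred at the posterior).** We construct $e_j,g_j,u_j\in\mathcal C$, depending on $Z$, such that
$$f_j\varphi=e_j\varphi-(g_j\varphi)'+(u_j\varphi)'',\qquad\langle u_j\rangle=\langle g_j+2u_j\ell_j\rangle=0,\tag{4}$$
and
$$\sup|e_j|\lesssim\|\kappa_j\|\theta_j^{m-1},\qquad\|g_j\|_{C^1}\lesssim\|\kappa_j\|\theta_j^{m-2},\qquad\|u_j\|_{C^1}\lesssim\|\kappa_j\|\,\mathbb 1\{m=3\}.\tag{5}$$

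If $\theta_j>c$, take $e_j=f_j$ and $g_j=u_j=0$.

Suppose instead that $\theta_j\le c$, and evaluate $\vartheta^{[r]}$ at $x_j$. For $\kappa\in\mathcal C$, integration by parts gives $\langle\kappa^{[r]}\ell_j\rangle=\langle\kappa^{[r+1]}\rangle$ and $\langle\kappa^{[2]}\rangle=\langle\kappa^{[0]}(\ell_j^2-H_{jj})\rangle$. Hence $|\langle\kappa^{[r]}\rangle|\lesssim\|\kappa\|\theta_j^r$ for $r=1,2$.

The primitive $\int_1^x(\vartheta-\varphi)$ vanishes at both endpoints, so the same argument gives $|\langle\vartheta^{[0]}\rangle-1|\lesssim\theta_j$. Thus $\langle\vartheta^{[0]}\rangle\ge1/2$ if $c$ is small. Define
$$\mu=\frac{\langle\kappa_j^{[1]}\rangle}{\langle\vartheta^{[0]}\rangle},\qquad\mu'=\frac{2\langle\kappa_j^{[2]}\rangle-\mu\langle\vartheta^{[1]}\rangle}{\langle\vartheta^{[0]}\rangle}.$$
These satisfy $|\mu|\lesssim\|\kappa_j\|\theta_j$ and $|\mu'|\lesssim\|\kappa_j\|\theta_j^2$. Now take
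$$(e_j,g_j,u_j)=\begin{cases}\big(\mu\vartheta^{[1]},\ \kappa_j^{[1]}-\mu\vartheta^{[0]},\ 0\big),&m=2,\\[2pt]\big(\mu'\vartheta^{[1]},\ \mu\vartheta^{[1]}-\mu'\vartheta^{[0]},\ \kappa_j^{[1]}-\mu\vartheta^{[0]}\big),&m=3.\end{cases}$$
Substitution verifies (4) and (5).

**Step 2 (Inclusion–exclusion).** Let $\mathcal L_j=e_j+g_j\partial_j+u_j\partial_j^2$ and $T_j=\mathcal L_j\Lambda/\Lambda$. By (4) and integration by parts with $Z$ fixed,
$$\langle f_j\rangle=\langle T_j\rangle,\qquad\langle f_jf_l\rangle=\langle\mathcal L_j\mathcal L_l\Lambda/\Lambda\rangle\quad(j\ne l).\tag{6}$$

For sets $S$ of at most two factors, define
$$\gamma_j(\emptyset)=e_j,\qquad\gamma_j(\{t\})=g_jv_{tj},\qquad\gamma_j(\{t,t'\})=2u_jv_{tj}v_{t'j}.$$
Put $T_j^U=\sum_{S\supseteq U}\gamma_j(S)$, so that $T_j^\emptyset=T_j$. An affine factor vanishes when differentiated twice. Hence, for $j\ne l$,
$$\frac{\mathcal L_j\mathcal L_l\Lambda}\Lambda=\sum_{S\cap S'=\emptyset}\gamma_j(S)\gamma_l(S')=\sum_{|U|\le2}(-1)^{|U|}T_j^UT_l^U.$$
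By (6), this has expectation $\mathbb Ef_jf_l=0$. Summing over $j\ne l$ gives
$$\sum_{|U|\le2}(-1)^{|U|}\,\mathbb E\Big[\Big(\sum_jT_j^U\Big)^2-\sum_j(T_j^U)^2\Big]=0.$$
We isolate the term $U=\emptyset$ and discard non-positive terms. Since $\sum_{|U|=2}(T_j^U)^2\le2u_j^2H_{jj}^2$,
$$\mathbb E\Big(\sum_jT_j\Big)^2\le\sum_j\mathbb E\big[T_j^2+2u_j^2H_{jj}^2\big]+\sum_t\mathbb E\Big(\sum_jT_j^{\{t\}}\Big)^2.\tag{7}$$
By (5) and the moment assumption, the first sum on the right is at most $C\tau^{2m-2}\sum_j\|\kappa_j\|^2$.

**Step 3 (Log-concavity).** We use the inequality of Brascamp and Lieb (1976); see also Bobkov and Ledoux (2000). If $e^{-V}$ is a density on an open convex set, with $V\in C^2$ and $\nabla^2V\succ0$, then every smooth $f$ satisfies
$$\operatorname{Var}f\le\mathbb E[\nabla f^T(\nabla^2V)^{-1}\nabla f].$$
For the posterior law of $x$, we have $\nabla^2V=I+H$.

Let $\bar v_t$ be the value of $v_t$ at a fixed corner of the cube. It depends only on $Z$, and $v_t(x)$ equals $\bar v_t$ times a scalar in $[1/2,2]$. Define
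$$F_t=\sum_j\bar v_{tj}(g_j+2u_j\ell_j),\qquad G_{tt'}=\sum_j\bar v_{tj}\bar v_{t'j}u_j.$$
Since $T_j^{\{t\}}=v_{tj}(g_j+2u_j\ell_j)-2u_jv_{tj}^2$, we have $(\sum_jT_j^{\{t\}})^2\lesssim F_t^2+G_{tt}^2$. By (4), both $F_t$ and $G_{tt'}$ have posterior mean zero.

Note that $\sum_t\bar v_{tj}^2\le4\theta_j^2$. The Brascamp–Lieb inequality and (5) therefore give
$$\sum_{t,t'}\langle G_{tt'}^2\rangle\le\sum_{t,t'}\sum_j\bar v_{tj}^2\bar v_{t'j}^2\sup|u_j'|^2\lesssim\sum_j\|\kappa_j\|^2\theta_j^{2m-2}.$$

Next, put $y_t=(\bar v_{tj}u_j)_j$. Then
$$\nabla F_t=\big(\bar v_{tj}(g_j'+2u_j'\ell_j)\big)_j-2Hy_t.$$
We have $H(I+H)^{-1}H\preceq H$ and $y_t^THy_t\le4\sum_{t'}G_{tt'}^2$. A second application of the inequality gives
$$\sum_t\langle F_t^2\rangle\lesssim\sum_j\theta_j^2\big\langle(g_j'+2u_j'\ell_j)^2\big\rangle+\sum_{t,t'}\langle G_{tt'}^2\rangle\lesssim\sum_j\|\kappa_j\|^2\theta_j^{2m-2}.$$
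Taking expectations bounds the last sum in (7). Inequality (3) now follows from (6) and Jensen's inequality. ∎

### B.3 Proof of Theorem 3

**Step 1 (Reductions).** Let $dR$ be the largest of the three terms in the theorem. There are three cases, and in each we fix a scale $h$ for the heavy symbols.

| Case | Range | $R$ | $10^6h$ |
|---|---|---|---|
| 1 | $N_2\le n_1^2$ | $(n_1N_2)^{-1/2}$ | $1/n_1$ |
| 2 | $n_1^2<N_2\le n_2^2$ | $n_1^{-1}N_2^{-1/4}$ | $N_2^{-1/2}$ |
| 3 | $N_2>n_2^2$ | $n_1^{-1}n_2^{-1/2}$ | $1/n_2$ |

Label the symbols $0,\dots,k$, where $k=d-1$. Set
$$b=10^{-3}/k,\qquad n=10^6n_1,\qquad\nu=nb,\qquad\delta^2=c_0(1\wedge kR).$$
Here $c_0$ is a small absolute constant, on which no other constant below depends.

Proposition 2 already gives the result if $R\le1/N_2$ or $R\lesssim1/(n_1d^{1/2})$. We may therefore assume that $N_2\ge n_1$, and hence that $R\le1/n_1$. For the same reason we may assume that $k$ is large, and that $h\ge b$ in Cases 2 and 3. Note that $nh\le1$ always, and that $h\le N_2^{-1/2}$ in Cases 1 and 2.

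Suppose that some mechanism and test have errors at most $\alpha$ and $\beta$ at separation $\delta bk/4$. We derive a contradiction.

**Step 2 (Priors).** Define a law $G$ and numbers $y_0,w_0$ as follows.

- If $h\ge b$, let $(y_0,w_0)=(0,b)$. Let $G$ have density $\frac12bh^{-1/2}y^{-3/2}$ on $[b,2h]$, with its remaining mass at $b$.
- If $h<b$, let $(y_0,w_0)=(b,(b/n)^{1/2})$, and note that $w_0<b$. Let $G$ be the law of $y_0+w_0x$ with $x\sim\varphi$.

In both situations, $\delta':=\delta b/w_0\le(10^3c_0)^{1/2}\le1/8$.

Draw the pairs $(p_j,q_j)$, $1\le j\le k$, independently. With probability $1/2$, take $p_j=q_j\sim G$. Otherwise call $j$ *light*, and take $p_j=q_j=y_0+w_0x$ with $x\sim\vartheta$. This is the null prior.

For the alternative prior, add $\pm\delta b$, with an independent fair sign, at each light symbol. It is added to $q_j$ in Case 1, and to $p_j$ in Cases 2 and 3.

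Under either prior, all coordinates lie in $[b,1/8]$ and have mean at most $3b$. By Markov's inequality, $\sum_{j\ge1}p_j$ and $\sum_{j\ge1}q_j$ are both at most $1/2$ with probability at least $0.98$. With probability at least $0.99$ there are at least $k/4$ light symbols. Moreover,
$$\mathbb E\Big|\sum_{j\ge1}(p_j-q_j)\Big|\le\delta bk^{1/2},\qquad\mathbb P\Big(\sum_{j\ge1}q_j>1/8\Big)\lesssim h.\tag{8}$$
The second bound is Chebyshev's inequality when $h\ge b$, and the probability is zero when $h<b$. It also holds if each coordinate is drawn from a mixture of the two priors.

Given the parameters, draw independent counts $\xi_j\sim\mathrm{Poisson}(np_j)$. Let $\Pi_0$ and $\Pi_1$ be the laws of $(\xi_j,q_j)$ under the two priors, and put $\Pi_s=(1-s)\Pi_0+s\Pi_1$.

Call a pair $(w,\pi)$, with $w>0$ and all $\pi(r)>0$, *admissible* if every $\Pi_s$ dominates the image of $\pi(r)\varphi(x)\,dx$ under $(r,x)\mapsto(r,y_0+wx)$. For a sequence $\kappa=(\kappa_r)_{r\ge0}$ in $\mathcal C$, put
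$$\|\kappa\|_\pi^2=\sum_r\frac{\|\kappa_r\|^2}{k\pi(r)}.$$
When $h\ge b$, the component $G$ shows that $(w,\pi_w)$ is admissible for every $w\in[b,h]$, where
$$\pi_w(r)=\frac{c}{k(hw)^{1/2}}\,\frac{(nw)^r}{r!}.\tag{9}$$

**Step 3 (A smooth power function).** Steps 3–6 concern Cases 1 and 2. Put $p_0=1-\sum_{j\ge1}p_j$ and $q_0=1-\sum_{j\ge1}q_j$.

Given $\xi$, and given $q\in[b,\infty)^k$ with $\sum_{j\ge1}q_j\le3/4$, consider the following experiment. List $\xi_j$ copies of each symbol $j$ in random order. Toss $n_1$ coins with heads probability $q_0$. Set $X_i=0$ if the $i$th coin shows heads or the list is exhausted, and otherwise let $X_i$ be the next entry of the list. Draw the $Y_i$ from $\mathbf q$, and run the mechanism and test.

Fix a smooth function $\chi$ with values in $[0,1]$, equal to one on $[0,1/2]$ and to zero on $[3/4,\infty)$. Define
$$\Gamma(\xi,q)=\chi\Big(\sum_{j\ge1}q_j\Big)\,\mathbb P(\text{reject}\mid\xi,q).$$

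The list has at least $n_1$ entries with probability at least $0.99$. On that event, coins with heads probability $p_0$ would produce an exact sample from $\mathbf p$. When $q_0\in[1/2,1-10^{-3}]$, using $q_0$ instead costs at most $Cn_1^{1/2}|p_0-q_0|$ in total variation. By (8) and $R\le1/n_1$, this cost has mean at most $Cc_0^{1/2}$. The assumed error bounds therefore imply that
$$\mathbb E_1\Gamma-\mathbb E_0\Gamma\ge1/4,$$
where $\mathbb E_s$ denotes expectation under $\Pi_s^{\otimes k}$.

Let $\phi_s(r,y)$ be the average over $j$ of the $\mathbb E_s$-expectation of $\Gamma$ with $(\xi_j,q_j)$ replaced by $(r,y)$. Then
$$\frac d{ds}\mathbb E_s\Gamma=k\int\phi_s\,d(\Pi_1-\Pi_0).$$
We shall prove that, uniformly in $s\in[0,1]$,
$$\Big|\int\phi_s\,d(\Pi_1-\Pi_0)\Big|\lesssim\frac{(\delta b)^2}R.\tag{10}$$
This gives $1/4\le Cc_0$, which is false for small $c_0$. From now on we fix $s$ and write $\phi=\phi_s$. Derivatives of $\phi$ are taken in $y$.

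**Step 4 (Bounds on derivatives).** Let $(w,\pi)$ be admissible and $\|\kappa\|_\pi<\infty$. Put
$$I_m(\kappa)=\sum_r\int\kappa_r(x)\,\phi^{(m)}(r,y_0+wx)\,dx.$$
We claim that
$$|I_m(\kappa)|\lesssim\frac{N_2^{(m-1)/2}}{w}\|\kappa\|_\pi\quad(m=1,2,3),\qquad|I_0(\kappa)|\lesssim\|\kappa\|_\pi\quad\text{if }\sum_r\int\kappa_r=0.\tag{11}$$

*The likelihood.* Let $Z$ consist of the list order, the coins, the reports and the decision. Given $\xi$, the likelihood $\Lambda$ of $Z$ is a product of factors $\Lambda_t$, one for each coin and one for each report from the second sample. Each factor is a non-negative linear combination of $q_0,\dots,q_k$, and so is affine in $q_1,\dots,q_k$.

Fix $j$. The scores $V_t=\partial_{q_j}\log\Lambda_t$ are martingale differences. For a coin, $|V_t|\le C$. For a report, $V_t=L_j-L_0$ in the notation of (1), so its conditional variance is at most $4\lambda_2$. Since $\lambda_2\le n_2$ in Cases 1 and 2, a report also satisfies
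$$V_t^2\le(e^{\varepsilon_2}-1)^2\le\lambda_2(\lambda_2+2)\le3N_2.$$
As $n_1\le N_2$, the conditional variances have deterministic bounds with sum at most $CN_2$. It follows that $\mathbb E(\sum_tV_t^2)^2\lesssim N_2^2$.

Furthermore,
$$\partial_{q_j}^m\Lambda/\Lambda=m!\sum_{t_1<\dots<t_m}V_{t_1}\cdots V_{t_m}.$$
By orthogonality of martingale increments and induction on $m$, this has second moment at most $CN_2^m$ for $m\le3$. Using $(\sum_tV_t)^2=\sum_tV_t^2+\partial_{q_j}^2\Lambda/\Lambda$, we obtain
$$\mathbb E\Big[\Big(\sum_tV_t\Big)^4+\Big(\sum_tV_t^2\Big)^2\Big]\lesssim N_2^2,\qquad|\partial_{q_j}^m\Gamma|\lesssim N_2^{m/2}\quad(m\le3).\tag{12}$$

*The cases $m\le1$.* By admissibility, we may generate each $(\xi_j,q_j)$ so that, with probability $\pi(r)$, the symbol $j$ is declared *active*, $\xi_j=r$ and $q_j=y_0+wx_j$ with $x_j\sim\varphi$. Let $\mathcal A$ be the active set. Then
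$$I_m(\kappa)=\mathbb E\sum_jW_j\,\partial_{q_j}^m\Gamma,\qquad W_j=\mathbb 1\{j\in\mathcal A\}\frac{\kappa_{\xi_j}(x_j)}{k\pi(\xi_j)\varphi(x_j)}.\tag{13}$$
If $\sum_r\int\kappa_r=0$, the $W_j$ are independent and centred. The Cauchy–Schwarz inequality then gives the bound on $I_0$, using only the suprema of the $\kappa_r$. The identity $I_1(\kappa)=-w^{-1}I_0(\kappa')$ gives the bound on $I_1$.

*The cases $m\in\{2,3\}$.* Condition on $\xi$, on $\mathcal A$ and on the inactive $q_j$. This determines the event
$$\mathcal E=\Big\{\sum_{j\ge1,\,j\notin\mathcal A}q_j+|\mathcal A|(y_0+2w)\le1/2\Big\}.$$
On $\mathcal E$, the cut-off equals one for all $x\in[1,2]^{\mathcal A}$, and each of $q_0,\dots,q_k$ varies by a factor of at most two. By (12), Lemma 4 applies with $\tau=CwN_2^{1/2}$. Since $\partial_{q_j}=w^{-1}\partial_{x_j}$, the contribution of $\mathcal E$ to (13) is at most
$$Cw^{-m}\tau^{m-1}\,\mathbb E\Big[\Big(\sum_{j\in\mathcal A}\frac{\|\kappa_{\xi_j}\|^2}{k^2\pi(\xi_j)^2}\Big)^{1/2}\Big]\lesssim w^{-1}N_2^{(m-1)/2}\|\kappa\|_\pi.$$

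Outside $\mathcal E$, we have $\sum_{l\ge1}q_l>1/4$, and hence $\sum_{l\ge1,\,l\ne j}q_l>1/8$ for every $j$. This last event is independent of $W_j$. By (8), it has probability at most $Ch\le CN_2^{-1/2}$. By (12), the remaining contribution is therefore at most
$$CN_2^{(m-1)/2}\sum_r\|\kappa_r\|\le CN_2^{(m-1)/2}\|\kappa\|_\pi\Big(k\sum_r\pi(r)\Big)^{1/2}.$$
Finally, $kw\sum_r\pi(r)\le\mathbb E\sum_{j\ge1}q_j\le1$ and $w\le1$, so the last factor is at most $w^{-1}$. This proves (11).

**Step 5 (Case 1).** We use the identity
$$\tfrac12\{f(x+a)+f(x-a)\}-f(x)=\tfrac{a^2}2\int_{-1}^1(1-|u|)f''(x+au)\,du.\tag{14}$$
It gives
$$\int\phi\,d(\Pi_1-\Pi_0)=(\delta b)^2\Psi(w_0),\qquad\Psi(w)=\sum_r\int\kappa_r(x)\phi''(r,y_0+wx)\,dx,$$
where
$$\kappa_r(x)=\tfrac14\int_{-1}^1(1-|u|)\,\vartheta(x-\delta'u)\,P_r\big(n\{y_0+w_0(x-\delta'u)\}\big)\,du.$$
We must show that $|\Psi(w_0)|\lesssim(nN_2)^{1/2}$.

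*Suppose that $h\ge b$.* Then $\nu\le nw\le1$ for $w\in[b,h]$. By Cauchy's estimates on the disc $|x|\le3$, the function $x\mapsto P_r(\nu x)$ and its first five derivatives are at most $C(3\nu)^r/r!$ in absolute value on $[1,2]$. Hence (9) gives $\|\kappa\|_{\pi_w}\lesssim(hw)^{1/4}$.

Apply (11) to $\kappa$ with $m=2$, and to the functions $x\kappa_r(x)$ with $m=3$. We obtain
$$|\Psi(h)|\lesssim(N_2/h)^{1/2},\qquad|\Psi'(w)|\lesssim N_2h^{1/4}w^{-3/4}.$$
Integrating from $b$ to $h$, and using $h=1/n\le N_2^{-1/2}$,
$$|\Psi(b)|\lesssim(N_2/h)^{1/2}+N_2h^{1/2}\lesssim(nN_2)^{1/2}.$$

*Suppose that $h<b$.* Then $\nu>1$, and the Poisson mean is $\nu+\nu^{1/2}x$. The pair $(w_0,\pi)$ is admissible for
$$\pi(r)=\tfrac12\min_{x\in[1,2]}P_r(\nu+\nu^{1/2}x).$$
Put $z_r=(r-\nu)/\nu^{1/2}$. The derivative of $\log P_r(\nu+\nu^{1/2}x)$ is $\nu^{1/2}(z_r-x)/(\nu^{1/2}+x)$. This function and its next two derivatives are at most $C(1+|z_r|)$ in absolute value on $[0,2]$. Consequently
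$$\|\kappa_r\|\lesssim e^{C|z_r|}P_r(\nu),\qquad\pi(r)\gtrsim e^{-C|z_r|}P_r(\nu).$$
Standardised Poisson variables with mean parameter at least one have uniformly bounded exponential moments. Hence $\|\kappa\|_\pi\lesssim k^{-1/2}$, and (11) gives
$$|\Psi(w_0)|\lesssim\frac{N_2^{1/2}}{w_0k^{1/2}}\lesssim(nN_2)^{1/2}.$$
This proves (10) in Case 1.

**Step 6 (Case 2).** Here the perturbation acts on the counts. We have
$$\int\phi\,d(\Pi_1-\Pi_0)=\Psi(b),\qquad\Psi(w)=\sum_r\int\kappa_r(x)\phi(r,wx)\,dx,$$
where now
$$\kappa_r(x)=\tfrac12\vartheta(x)\big[\tfrac12P_r(\nu(x+\delta))+\tfrac12P_r(\nu(x-\delta))-P_r(\nu x)\big].$$
Clearly $\sum_r\kappa_r=0$.

By (14) and the Cauchy estimates of Step 5, with direct differentiation for $r\le1$,
$$\|\kappa_r\|\lesssim\delta^23^r\nu^{r\vee2}/r!.$$
Since $\nu\le nw\le1$, it follows from (9) that
$$\|\kappa\|_{\pi_w}\lesssim\frac{(hw)^{1/4}\delta^2\nu^2}{nw}=(\delta b)^2\,n\,h^{1/4}w^{-3/4}.\tag{15}$$
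Applying (11) with $m=0,1,2$ gives
$$|\Psi(h)|+h|\Psi'(h)|\lesssim(\delta b)^2nh^{-1/2},\qquad|\Psi''(w)|\lesssim(\delta b)^2nN_2^{1/2}h^{1/4}w^{-7/4}.$$
Taylor's formula at $h$ now yields
$$|\Psi(b)|\le|\Psi(h)|+h|\Psi'(h)|+\int_b^hw|\Psi''(w)|\,dw\lesssim(\delta b)^2n\big\{h^{-1/2}+(N_2h)^{1/2}\big\}.$$
Since $h\asymp N_2^{-1/2}$, this is (10).

**Step 7 (Case 3).** We follow the standard non-private argument. Draw further independent counts $\xi_j'\sim\mathrm{Poisson}(q_j/h)$. Discard the symbol $0$, and normalise $(p_j)_{j\ge1}$ and $(q_j)_{j\ge1}$ to probability vectors. With probability at least $0.98$, the counts supply samples of sizes $n_1$ and $n_2$ from these vectors.

Under the null prior the two vectors are equal. Under the alternative prior their $L_1$-distance is at least
$$\frac{\sum_j|p_j-q_j|-\big|\sum_j(p_j-q_j)\big|}{\sum_jp_j}.$$
By Step 2, for large $k$ this is at least $\delta bk/4$ with probability at least $0.95$. The two laws of $(\xi,\xi')$ must therefore be at total variation distance at least $1/4$.

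Let $\kappa$ be as in Step 6; the bound (15) remains valid. At $(r,r')$, the two mass functions of $(\xi_j,\xi_j')$ differ by at most $\|\kappa_r\|2^{r'}/r'!$. The null mass there is at least $\pi_h(r)e^{-2}/r'!$. Hence the $\chi^2$-divergence for one symbol is at most $Ck\|\kappa\|_{\pi_h}^2$.

By (15), $k\|\kappa\|_{\pi_h}\lesssim\delta^2/(kR)\le c_0$. The $\chi^2$-divergence for all $k$ symbols is thus at most $\exp(Cc_0^2)-1$. For small $c_0$ this is a contradiction. ∎

### B.4 Proof of Theorem 5 (Lower Bound)

Proposition 2 and Theorem 3 give
$$\rho^*_{\rm I}(L_1)^2\gtrsim1\wedge dR_{\rm I},\qquad\rho^*_{\rm NI}(L_1)^2\gtrsim1\wedge dR_{\rm NI}.$$
The case $K=n_1^2$ is covered because then $d^{1/2}/n_1\ge1$. Proposition 2 on two symbols also gives the lower bound $cn_1^{-1/2}$ in every $L_p$-norm.

For distributions supported on $k$ symbols, $\|\Delta\|_p\ge k^{1/p-1}\|\Delta\|_1$. Taking $k=d$ proves (i).

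For (ii), restrict to $k=2\vee\lfloor d\wedge R_{\rm I}^{-1}\rfloor$ symbols. Replacing $d$ by $k$ can only increase $R_{\rm I}$. Also $R_{\rm I}\le3$, so $kR_{\rm I}\le6$. Hence
$$\rho^*_{\rm I}(L_p)\gtrsim k^{1/p-1}(kR_{\rm I})^{1/2}\gtrsim(d\wedge R_{\rm I}^{-1})^{1/p-1/2}R_{\rm I}^{1/2}.$$
This proves (ii). ∎

## C Upper Bounds

### C.1 The Weighted Statistic

**Lemma 6.** *Apply Steps 1–4 of Section 4.1 on an alphabet of size $d'$. Suppose that $n_1\ge3$, that $1\le J\le n_2\wedge N_2^{1/2}$, and that*
$$\frac{(d')^{1/2}}N+\frac1{n_1J^{1/2}}+\frac1{n_1^2}\le4R.$$
*For suitable absolute constants $C_1$ and $C_2$, the test rejects with probability at most $0.01$ if $\Delta=0$, and with probability at least $0.99$ if $D_J\ge C_2R$.*

*Proof.* Given an individual's value $y$, the rescaled bits are independent, with means $\mathbb 1\{y=j\}$ and variances $\mathbb 1\{y=j\}+4/\lambda_i$. A report from the first sample therefore has covariance matrix $\operatorname{diag}(2p_j+4/\lambda_1)-\mathbf p\mathbf p^T$, and similarly for the second. Hence
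$$\Sigma:=\operatorname{Cov}\big(\hat{\mathbf p}^{(1)}-\hat{\mathbf q}^{(1)}\big)\preceq\operatorname{diag}(\sigma_j),\qquad\sigma_j=C\Big(\frac{q_j+|\Delta_j|}{n_1}+\frac1N\Big).$$

Condition on $W=\operatorname{diag}(w_j)$. Then $T$ has mean $\mu=\sum_jw_j\Delta_j^2$. With $V=\sum_jw_j^2\sigma_j^2$, its variance is
$$\operatorname{tr}(W\Sigma W\Sigma)+2\Delta^TW\Sigma W\Delta\le V+2V^{1/2}\mu.$$

We next control the weights. Put $s_j=1+Jq_j$. The bound on $J$ gives $\operatorname{Var}(J\hat q_j^{(3)})\lesssim s_j$, so $\mathbb Ew_j^{-1}\lesssim s_j^{1/2}$. Chebyshev's inequality gives
$$\mathbb Ew_j^2\le2/s_j+\mathbb P(w_j^{-2}<s_j/2)\lesssim1/s_j.$$
By Markov's inequality, with probability at least $0.995$,
$$\sum_jw_j^2q_j^2\lesssim\frac1J\qquad\text{and}\qquad\sum_j\frac{\Delta_j^2}{s_jw_j}\lesssim D_J.$$

On this event, the Cauchy–Schwarz inequality gives $\mu\gtrsim D_J$. Since $w_j\le1$, we also have
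$$V\lesssim\frac1{n_1^2J}+\frac\mu{n_1^2}+\frac{d'}{N^2}\lesssim R^2+\mu R.$$
Under the null, the conditional variance is at most $CR^2$. If $D_J\ge C_2R$, it is at most $CC_2^{-1/2}\mu^2$. Chebyshev's inequality completes the proof, on choosing first $C_1$ and then $C_2$ large. ∎

### C.2 Proof of Theorem 5 (Upper Bound)

Let $R$ be $R_{\rm NI}$ or $R_{\rm I}$, and let $J=J(R)$. Since $R\ge1/(n_1K^{1/2})$ and $1\le K\le d\wedge n_1^2$,
$$J\le K\le d,\qquad R\ge n_1^{-2},\qquad\frac1{n_1J^{1/2}}\le2^{1/2}R.$$
By Proposition 1, a separation $\|\Delta\|_p\ge C\psi_p(R)$ with $C$ large implies that $D_J\ge6C_2R$.

**Step 1 (Non-interactive method).** We have $d^{1/2}/N\le R_{\rm NI}$, so Lemma 6 applies with $d'=d$.

**Step 2 (Interactive method).** Since $R\ge1/N$ and $R^2\ge1/(n_1N)$,
$$\frac{J^{1/2}}N\le\max\Big\{\frac1N,\frac1{n_1RN}\Big\}\le R.$$
Lemma 6 therefore applies with $d'=2J$, conditionally on the public seed.

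Let $\widetilde D_J$ be the weighted distance between the compressed distributions, and put $S_l=\sum_{j:B_j=l}q_j$. Then
$$2\widetilde D_J\ge U:=\sum_{l=1}^J(1+JS_l)^{-1/2}\Big(\sum_{j:B_j=l}\eta_j\Delta_j\Big)^2.$$
Averaging over the signs gives
$$\mathbb E[U\mid B]=\sum_j\Delta_j^2(1+JS_{B_j})^{-1/2}\le D_J.$$
As $\mathbb ES_{B_j}\le q_j+1/J$, Jensen's inequality gives $\mathbb EU\ge2^{-1/2}D_J$.

The fourth moment of a Rademacher sum is at most three times its squared variance, so $\mathbb EU^2\le3D_J^2$. By the Paley–Zygmund inequality, $\widetilde D_J\ge D_J/6$ with probability at least $1/24$. The procedure thus rejects with probability at least $0.99/24>0.04$ under the alternative, and at most $0.01$ under the null.

**Step 3 (Error probabilities).** Use $L$ groups, as described in Section 4.2. If $n_1\wedge N<3L$, then
$$\psi_p(R)\ge n_1^{-1/2}+(1\wedge R^{1/2})\gtrsim L^{-1/2},$$
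and the trivial bound $\rho^*\le2$ suffices.

Otherwise Steps 1 and 2 apply within each group. By Hoeffding's inequality, the combined test has errors at most $\alpha$ and $\beta$. Replacing each $n_i$ by $\lfloor n_i/L\rfloor$ multiplies $R$ by at most $CL^2$, and hence $\psi_p(R)$ by at most $CL$.

If $\varepsilon_1,\varepsilon_2\le1$, then $R_{\rm NI}\asymp d^{1/2}/N$ and $R_{\rm I}\asymp1/N$. In that case $\psi_p(R)$ grows by a factor of at most $CL^{1/2}$, which gives the last assertion of the theorem. ∎
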